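# Polynomial Entrance Time and an Objective-Independent Rate for ADMM on Exact Boolean Moment–SOS Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang proved that ADMM, sGS–ADMM and PDHG converge eventually linearly on a Boolean Moment–SOS relaxation that has a unique rank-one optimum and one strictly complementary certificate. His proof bounds neither the rate nor the time at which the linear phase begins, and he conjectured that explicit bounds exist.

We prove such bounds under the same hypotheses. They depend on the size $N$ of the moment matrix and on one condition number $\kappa$. All three methods contract at an explicit rate from the first iteration. With a penalty read off the coefficients, cold-started ADMM needs $O(N^2\kappa^2\log(1/\varepsilon))$ iterations, and the exponent of $\kappa$ in its contraction rate is optimal. For penalties below an explicit threshold, every ADMM orbit comes arbitrarily close to the rate $\sqrt{1-1/N}$ after polynomially many iterations, even if its limit is singular. This rate does not depend on the objective, and it is attained on every instance. Finally, randomizing only the $n$ linear coefficients makes $\kappa$ polynomial with high probability, unless the relaxation is inexact.

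## 1 Introduction

**Problem statement.** Minimizing a polynomial $f$ over $\{\pm1\}^n$ is NP-hard, yet low-order Moment–SOS relaxations often return the minimum $f_\star$ exactly. The order-$d$ relaxation is a semidefinite program (SDP) of size $N=\sum_{j\le d}\binom nj$. We ask how many iterations a splitting method needs to solve it when it is exact.

**Eventual rates versus iteration counts.** Kang [Kan26, Theorem 1.1] assumes that the optimal moment matrix is unique and has rank one, and that some optimal certificate has rank $N-1$. For $d\ge2$ such an SDP is degenerate, and the iterates may converge to a singular certificate. He nevertheless proves a local error bound around the whole fixed-point set, and deduces eventual linear convergence. His constants come from compactness. Explicit constants and a bound on the entrance time are left open [Kan26, §7].

**One condition number.** Suppose the relaxation is exact. Let $x_\star$ be a minimizer and let $\operatorname{Ham}(x)$ be the Hamming distance from $x$ to $x_\star$. Write $g\succcurlyeq_d0$ if $g$ agrees on the cube with a sum of squares of polynomials of degree at most $d$. With $\mathbb E$ the uniform average over the cube, set
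$$
\eta:=\max\{t\ge0:\ f-f_\star-t\operatorname{Ham}\succcurlyeq_d0\},\qquad
\Delta:=\mathbb Ef-f_\star,\qquad \kappa:=\Delta/\eta .
$$
Kang's hypotheses hold exactly when the relaxation is exact and the *margin* $\eta$ is positive (Proposition 2.2).

**Main message: conditioning affects only the transient.** Let $T$ be the Douglas–Rachford map of ADMM with penalty $\sigma$ and unit multiplier step (§2). Let $\mathcal Z_\star$ be its fixed-point set and $Z^{k+1}=TZ^k$. For $R>0$ put
$$
K:=72N^2\kappa^2\Bigl(1+\frac{\sigma\Delta+R}{N}\Bigr)+\frac{6NR}{\sigma\eta},
\qquad \rho:=\sqrt{1-\frac1N}. \tag{1.1}
$$

**Theorem 1.1 (Quantitative benign degeneracy).** *In (a) and (b), assume that the relaxation is exact, $\eta>0$, and $\operatorname{dist}(Z^0,\mathcal Z_\star)\le R$.*

*(a) For every $\sigma>0$ and $k\ge0$,*
$$
\operatorname{dist}(Z^k,\mathcal Z_\star)\le4K\|TZ^k-Z^k\|,\qquad
\operatorname{dist}(Z^{k+1},\mathcal Z_\star)^2\le\Bigl(1-\frac1K\Bigr)\operatorname{dist}(Z^k,\mathcal Z_\star)^2 .
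$$
*If $Z^0=0$ and $\eta/(4\Delta^2)\le\sigma\le N/\Delta$, one can choose $R$ so that $K\le288N^2\kappa^2$. This range contains $\sigma=N/\|f\|_1$.*

*(b) There is an absolute constant $c$ with the following property. If $\sigma\le\eta/(4\Delta^2)$ and $0<\gamma\le\frac12$, then the limit $\bar Z$, whatever its rank, satisfies*
$$
\|Z^k-\bar Z\|\le\rho^{(1-\gamma)(k-k_0)}\|Z^0-\bar Z\|\quad(k\ge0),\qquad k_0=(K/\gamma)^c .
$$

*(c) The rate $\rho$ is attained for every exact instance with $\eta>0$ and every $\sigma$. The exponent of $\kappa$ in (a) is optimal already for $n=12$, $d=2$.*

*(d) Add $\sum_iw_ix_i$ to any objective of degree at most $2d$, where the $w_i$ are independent with densities at most $\phi$. The probability that the relaxation is exact with $\eta<t$ is at most $n\phi t$.*

Thus a cold start with $\sigma=\eta/(4\Delta^2)$ reaches relative accuracy $\varepsilon$ within
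$$
(N\kappa/\gamma)^{O(1)}+\frac{2N}{1-\gamma}\ln\frac1\varepsilon
$$
iterations. By (c), some starts need at least $2(N-1)\ln(1/\varepsilon)$.

**Contributions.**

(I) **Quantitative rigidity** (§3–§5). We bound the squared distance to the optimal set by the decrease that one splitting step achieves. This proves (a), gives explicit rates for all three methods, and settles the conjecture of [Kan26].

(II) **Entrance time and optimal rate** (§6). We prove (b) and (c). No lower bound on the nonzero eigenvalues of the limit is needed.

(III) **Quantitative genericity** (§7). We prove (d). It assumes only that the optimal value is exact. It covers sparse families and quadratic objectives at order two, which the genericity theorems of [Kan26] do not.

**Organization.** Appendix A places the results in the literature. Appendices B–D contain the longer proofs.

**Notation.** We assume $n\ge2$, $1\le d\le n$ and $\deg f\le2d$, so $N\ge3$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. The sum of the absolute values of the nonconstant coefficients of $f$ is $\|f\|_1$. The projection onto the positive semidefinite (PSD) cone is $\Pi_+$.

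## 2 Conditioning of Exact Boolean Relaxations

**The quotient relaxation.** We use the formulation of [Kan26, §2 and Appendix B]. Let $b_d(x)=(x^A)_{|A|\le d}$, and let $\mathcal G(S)$ be the function $b_d^\top Sb_d$ on the cube. Let $\mathcal N$ consist of the symmetric matrices with zero diagonal whose $(A,B)$ entry depends only on $A\triangle B$. Let $Q$ and $P$ be the orthogonal projectors onto $\mathcal N$ and $\mathcal N^\perp$. For a matrix $C$ with $\mathcal G(C)=f$, the relaxation is
$$
\min\{\langle C,X\rangle:\ X\in I+\mathcal N,\ X\succeq0\}.
$$
One has $\operatorname{tr}S=\mathbb E\,\mathcal G(S)$, and $\mathcal G(S)$ is constant if and only if $QS=0$.

Since $I$ is strictly feasible, exactness means that $\mathcal S_\star:=\{S\succeq0:\mathcal G(S)=f-f_\star\}$ is nonempty. Put
$$
q:=b_d(x_\star)/\sqrt N,\qquad X_\star:=Nqq^\top,\qquad V:=q^\perp,
$$
and let $P_V$ be the orthogonal projector of $\mathbb R^N$ onto $V$. Every $S\in\mathcal S_\star$ has trace $\Delta$ and satisfies $Sq=0$.

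Changing the signs of variables conjugates the SDP by an orthogonal diagonal matrix. Except in §7, we therefore take $x_\star=(1,\dots,1)$. With $z_i=(1-x_i)/2$, we have $\operatorname{Ham}=\sum_iz_i$.

**The splitting map.** For symmetric $Z$, let $X=\Pi_+Z$ and $Y=X-Z$, so that $X,Y\succeq0$ and $XY=0$. ADMM and sGS–ADMM with multiplier step $\tau\in(0,2)$ both iterate
$$
T_\tau Z:=Z-P(X-I)+\tau Q(Y-\sigma C) \tag{2.1}
$$
[KY26, Table 1; Kan26, §5]. We write $T=T_1$. For $\tau=1$, the primal and slack iterates of ADMM are $X$ and $Y/\sigma$. When $X_\star$ is the unique optimum, the fixed-point set is $\mathcal Z_\star=X_\star-\sigma\mathcal S_\star$.

**Lemma 2.1 (Monomials and Hamming distance).** *If $|\Gamma|\le2d$, then $0\preccurlyeq_d1-x^\Gamma\preccurlyeq_d4\sum_{i\in\Gamma}z_i$.*

*Proof.* Split $\Gamma$ into disjoint sets $A,B$ of size at most $d$. On the cube,
$$
1-x^\Gamma=\tfrac12(x^A-x^B)^2=2(1-x^A)+2(1-x^B)-\tfrac12(2-x^A-x^B)^2 .
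$$
The function $2\sum_{i\in A}z_i-(1-x^A)$ is nonnegative and depends on at most $d$ variables. It is therefore the square of a polynomial of degree at most $d$. The same holds for $B$. ∎

**Proposition 2.2 (Margin and strict complementarity).** *An exact relaxation has $\eta>0$ if and only if $X_\star$ is its unique optimum and some $S_{\rm sc}\in\mathcal S_\star$ has rank $N-1$. In that case $\kappa\ge n/2\ge1$ and $\Delta\le\|f\|_1\le N\Delta$.*

*Proof.* Lemma 2.1 gives $\sum_{|A|\le d}(1-x^A)^2\preccurlyeq_d8N\operatorname{Ham}$. If $\eta>0$, some $S\in\mathcal S_\star$ therefore dominates $\frac\eta{8N}\sum_A(e_\emptyset-e_A)(e_\emptyset-e_A)^\top$. Its kernel is $\mathbb Rq$, so complementarity makes $X_\star$ the only optimum.

Conversely, a PSD Gram matrix $S'$ of $\operatorname{Ham}$ annihilates $q$. Hence $S_{\rm sc}-tS'\succeq0$ for small $t>0$, and $\eta>0$.

Averaging over the cube gives $\Delta\ge\eta n/2$. The bound $\Delta\le\|f\|_1$ is immediate. For $S\in\mathcal S_\star$ we have $\|f\|_1\le\sum_{A,B}|S_{AB}|\le N\|S\|\le N\Delta$. ∎

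## 3 Quantitative Rigidity

Here $\mathcal N$ may be any subspace of symmetric matrices, and $X_\star$ any nonzero PSD matrix. Let $V=\ker X_\star$, and let $\xi$ be the least positive eigenvalue of $X_\star$. The certificates that $X_\star$ minimizes a cost $G$ over the PSD matrices in $X_\star+\mathcal N$ form the set
$$
\mathcal Y(G):=\{Y\succeq0:\ YX_\star=0,\ QY=QG\},\qquad \mathcal Y_\star:=\mathcal Y(\sigma C).
$$

**Assumption 3.1 (Stable certificates).** For some $r,\Lambda>0$, the sets $\mathcal Y(\sigma C+G)$ with $\|G\|\le r$ are nonempty, and their union has diameter at most $\Lambda r$.

### 3.1 Two one-sided bounds

**Lemma 3.2.** *Let Assumption 3.1 hold and let $\bar Y\in\mathcal Y_\star$. If $P_VEP_V\succeq0$ and $Y\succeq0$, then*
$$
\|QE\|\le\Lambda\|PE\|+\langle E,\bar Y\rangle/r, \tag{3.1}
$$
$$
\operatorname{dist}(Y,\mathcal Y_\star)\le\Lambda\|Q(Y-\sigma C)\|+(\Lambda+1)\sqrt{2\|Y\|_{\rm op}\langle X_\star,Y\rangle/\xi}. \tag{3.2}
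$$

*Proof.* Every certificate is PSD and supported on $V$, so its inner product with $E$ is nonnegative. We may thus assume $QE\ne0$. Choose $Y'\in\mathcal Y(\sigma C-rQE/\|QE\|)$. Then
$$
r\|QE\|=\langle\bar Y-Y',QE\rangle=\langle\bar Y-Y',E\rangle-\langle\bar Y-Y',PE\rangle\le\langle\bar Y,E\rangle+\Lambda r\|PE\| .
$$

For (3.2), put $Y_1=P_VYP_V$. Since $Y^2\preceq\|Y\|_{\rm op}Y$,
$$
\|Y-Y_1\|^2\le2\|Y(I-P_V)\|^2\le2\|Y\|_{\rm op}\langle X_\star,Y\rangle/\xi .
$$
Let $G=Q(Y_1-\sigma C)$, so that $\|G\|\le\|Q(Y-\sigma C)\|+\|Y-Y_1\|$. It suffices to show $\operatorname{dist}(Y_1,\mathcal Y_\star)\le\Lambda\|G\|$, which is clear if $G=0$. Otherwise choose $Y_2\in\mathcal Y(\sigma C-rG/\|G\|)$. The convex combination
$$
Y_3=\frac{rY_1+\|G\|Y_2}{r+\|G\|}
$$
lies in $\mathcal Y_\star$, and $\|Y_1-Y_3\|=\frac{\|G\|}r\|Y_3-Y_2\|\le\Lambda\|G\|$. ∎

### 3.2 The rigidity inequality

For $X,Y\succeq0$ and $\bar Y\in\mathcal Y_\star$, define
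$$
\alpha:=\|P(X-X_\star)\|,\quad \beta:=\|Q(Y-\sigma C)\|,\quad
D:=\alpha^2+\beta^2+2\langle X,\bar Y\rangle+2\langle X_\star,Y\rangle .
$$
The squared residual of $T$ is $\alpha^2+\beta^2$. We will see that one step decreases the squared distance to $X_\star-\bar Y$ by the larger quantity $D$. Keeping the two extra terms is what gives $\kappa^2$ in the rate. The error bound of Theorem 1.1(a) alone would give $\kappa^4$.

**Theorem 3.3 (Dimension-free rigidity).** *Under Assumption 3.1, for all $X,Y\succeq0$ and every $\bar Y\in\mathcal Y_\star$,*
$$
\bigl(\|X-X_\star\|+\operatorname{dist}(Y,\mathcal Y_\star)\bigr)^2\le2\Bigl[(\Lambda+1)^2\Bigl(1+\frac{\|Y\|_{\rm op}}\xi\Bigr)+\frac{\|X-X_\star\|}r\Bigr]D .
$$

*Proof.* Put $E=X-X_\star$. Multiply (3.1) by $2\|QE\|$ and use $2\Lambda\alpha\|QE\|\le\Lambda^2\alpha^2+\|QE\|^2$. This gives
$$
\|E\|^2\le(1+\Lambda^2)\alpha^2+2\langle X,\bar Y\rangle\|E\|/r .
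$$
Cauchy–Schwarz in (3.2) gives
$$
\operatorname{dist}(Y,\mathcal Y_\star)^2\le(\Lambda+1)^2\bigl(1+\|Y\|_{\rm op}/\xi\bigr)\bigl(\beta^2+2\langle X_\star,Y\rangle\bigr).
$$
Add these bounds and use $(s+t)^2\le2s^2+2t^2$. ∎

## 4 Boolean Verification of the Constants

In §4–§6 the relaxation is exact and $\eta>0$. Then $\xi=N$ and $\mathcal Y_\star=\sigma\mathcal S_\star$.

**Proposition 4.1 (Explicit constants).** *Assumption 3.1 holds with $r=\sigma\eta/(3N)$ and $\Lambda=4\sqrt2\,N\kappa$. In particular, $\Lambda+1\le6N\kappa$.*

*Proof.* Let $\|G\|\le r$. For each $i$, at most $N^2/2$ ordered pairs $(A,B)$ have $i\in A\triangle B$. By Lemma 2.1 and Cauchy–Schwarz,
$$
\mathcal G(G)-\mathcal G(G)(x_\star)=-\sum_{A,B}G_{AB}(1-x^{A\triangle B})
\succcurlyeq_d-\frac{4N}{\sqrt2}\|G\|\operatorname{Ham}\succcurlyeq_d-\sigma\eta\operatorname{Ham}.
$$
Hence $\sigma(f-f_\star)+\mathcal G(G)-\mathcal G(G)(x_\star)$ has a PSD Gram matrix. This function vanishes at $x_\star$, so the Gram matrix lies in $\mathcal Y(\sigma C+G)$.

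The matrix $I-X_\star$ lies in $\mathcal N$ and has norm at most $N$. So every $Y\in\mathcal Y(\sigma C+G)$ satisfies
$$
\|Y\|\le\operatorname{tr}Y=\langle\sigma C+G,I-X_\star\rangle\le\sigma\Delta+Nr\le\tfrac43\sigma\Delta .
$$
PSD matrices have nonnegative inner products. The diameter is therefore at most $\frac{4\sqrt2}3\sigma\Delta=\Lambda r$. The last claim uses $N\kappa\ge3$. ∎

**Theorem 4.2 (Boolean rigidity).** *Let $\operatorname{dist}(Z,\mathcal Z_\star)\le R$, $X=\Pi_+Z$ and $Y=X-Z$. For every $\bar Y\in\mathcal Y_\star$,*
$$
\operatorname{dist}(Z,\mathcal Z_\star)^2\le\bigl(\|X-X_\star\|+\operatorname{dist}(Y,\mathcal Y_\star)\bigr)^2\le KD .
$$

*Proof.* The maps $Z\mapsto X$ and $Z\mapsto Y$ are nonexpansive. Hence $\|X-X_\star\|\le R$ and $\|Y\|_{\rm op}\le\sigma\Delta+R$. Apply Theorem 3.3 with Proposition 4.1. ∎

## 5 Consequences for Splitting Methods

**One step of ADMM.** Fix $\bar Z=X_\star-\bar Y\in\mathcal Z_\star$. As in [Kan26], use the secants
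$$
E:=X-X_\star,\qquad F:=\bar Y-Y,\qquad H:=Z-\bar Z=E+F .
$$
Complementarity gives $\langle E,F\rangle=\langle X,\bar Y\rangle+\langle X_\star,Y\rangle\ge0$. By (2.1), $T_\tau Z-\bar Z=H-PE-\tau QF$. Expanding the norm $\|H\|_\tau^2:=\|PH\|^2+\tau^{-1}\|QH\|^2$ yields
$$
\|Z-\bar Z\|_\tau^2-\|T_\tau Z-\bar Z\|_\tau^2=\alpha^2+(2-\tau)\beta^2+2\langle E,F\rangle . \tag{5.1}
$$

**Corollary 5.1 (ADMM and sGS–ADMM).** *Let $Z^{k+1}=T_\tau Z^k$ and $R\ge\max\{\tau,1/\tau\}^{1/2}\operatorname{dist}(Z^0,\mathcal Z_\star)$. For all $k\ge0$,*
$$
\operatorname{dist}_\tau(Z^{k+1},\mathcal Z_\star)^2\le\Bigl(1-\frac{\min\{\tau,2-\tau\}}K\Bigr)\operatorname{dist}_\tau(Z^k,\mathcal Z_\star)^2 .
$$
*The orbit converges to some $\bar Z\in\mathcal Z_\star$, and $\|Z^k-\bar Z\|_\tau\le2\operatorname{dist}_\tau(Z^k,\mathcal Z_\star)$.*

*Proof.* By (5.1), the $\tau$-distance to each fixed point is nonincreasing. So the orbit stays within distance $R$ of $\mathcal Z_\star$. Apply (5.1) at the $\tau$-nearest fixed point. Its right side is at least $\min\{1,2-\tau\}D$, and Theorem 4.2 gives $KD\ge\min\{1,\tau\}\operatorname{dist}_\tau(Z^k,\mathcal Z_\star)^2$. This proves the contraction. All later iterates lie in a $\tau$-ball of radius $\operatorname{dist}_\tau(Z^k,\mathcal Z_\star)$ that contains $Z^k$, which proves the rest. ∎

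*Proof of Theorem 1.1(a).* The contraction is the case $\tau=1$. At the nearest fixed point, (5.1) gives
$$
D=\|H\|^2-\|H+(TZ-Z)\|^2\le2\|H\|\,\|TZ-Z\| .
$$
Together with $\|H\|^2\le KD$, this proves the error bound. If $Z^0=0$ and $\sigma\Delta\le N$, take $R=3N/2$. For $\sigma$ in the stated range, the two terms of $K$ are at most $252N^2\kappa^2$ and $36N^2\kappa^2$. Finally, Proposition 2.2 gives $\eta/(4\Delta^2)\le1/\Delta\le N/\|f\|_1\le N/\Delta$. ∎

**PDHG.** Let $\mathcal A$ be a constraint map with kernel $\mathcal N$, and let $\sigma,\varsigma$ be the primal and dual steps. Put $\mathsf B=\sigma\varsigma\mathcal A^*\mathcal A$, and replace the multiplier $\lambda$ by $L=\sigma\mathcal A^*\lambda\in\mathcal N^\perp$. PDHG updates $w=(X,L)$ by
$$
X^+=\Pi_+(X-\sigma C+L),\qquad L^+=L-\mathsf B(2X^+-X-I).
$$
Its fixed-point set is $\mathcal W_\star=\{X_\star\}\times(\sigma C-\mathcal Y_\star)$. Under the usual step condition, the spectrum of $\mathsf B$ on $\mathcal N^\perp$ lies in $[\theta,1)$ for some $\theta>0$. We use the norm
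$$
\|w\|_{\mathsf G}^2=\langle w,\mathsf Gw\rangle:=\|X\|^2+2\langle X,L\rangle+\langle L,\mathsf B^{-1}L\rangle .
$$

**Corollary 5.2 (PDHG).** *If $R\ge\operatorname{dist}_{\mathsf G}(w^0,\mathcal W_\star)$, then for all $k\ge0$,*
$$
\operatorname{dist}_{\mathsf G}(w^{k+1},\mathcal W_\star)^2\le\Bigl(1+\frac{\theta^2}{5K}\Bigr)^{-1}\operatorname{dist}_{\mathsf G}(w^k,\mathcal W_\star)^2 .
$$

The proof is in Appendix B.

## 6 Entrance Time and the Optimal Rate

### 6.1 Proof outline of Theorem 1.1(b)

The full proof is in Appendix C.

**Two obstacles.** If the block $W^k=P_V\Pi_+(Z^k)P_V$ were negligible, the error would follow a linear recursion that decays at rate $\rho$. At a singular limit, however, $W^k$ can be of first order, and it depends nonlinearly on the error. Moreover, the nonzero eigenvalues of the limit can be arbitrarily small. We therefore cannot wait until the error falls below all of them.

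**Positivity.** We sum the iteration with weights $z^k$. The matrices $W^k$ are PSD, so they cannot cancel in this sum. The summed iteration and (3.1) bound the inner product of the summed secants from below, while complementarity bounds it from above. For $\sigma\le\eta/(4\Delta^2)$, the two bounds force the weighted sum of the $W^k$ to be small.

**Counting scales.** This argument applies whenever the error is small and its size is far from every eigenvalue of the limiting certificate. There are fewer than $N$ positive eigenvalues. By part (a), the error passes each of them in polynomially many steps.

**Remark 6.1 (Nonsingular limits).** If the limiting certificate $\bar S$ has rank $N-1$, the weaker condition $\sigma\|\bar S\|_{\rm op}\le2N$ already gives $\limsup_k\|Z^k-\bar Z\|^{1/k}\le\rho$ (Appendix C.4). For $N=211$, the size used in the warm-start experiments of [Kan26], the rate $\rho$ amounts to about 970 iterations per decimal digit.

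### 6.2 Lower bounds

The next two results prove Theorem 1.1(c).

**Proposition 6.2 (The rate is attained).** *For every $\sigma>0$, some orbit of $T$ satisfies $\operatorname{dist}(Z^k,\mathcal Z_\star)=\rho^k\operatorname{dist}(Z^0,\mathcal Z_\star)>0$ for all $k$.*

*Proof.* Take $\bar Z=X_\star-\sigma S_{\rm sc}$ and a small nonzero $H=s\,qq^\top+tP_V$. Then $E=s\,qq^\top$, $F=tP_V$, and $TZ-\bar Z=QE+PF$. Since $P(qq^\top)=I/N$ and $PI=I$, the plane spanned by $qq^\top$ and $P_V$ is invariant under $P$ and $Q$. The same identities give $\|QE\|=\rho\|E\|$ and $\|PF\|=\rho\|F\|$.

So the error stays in this plane, and its norm is multiplied by $\rho$ at each step. Differences of optimal certificates are traceless and annihilate $q$, so they are orthogonal to the plane. Thus $\bar Z$ is always the nearest fixed point. ∎

**Theorem 6.3 (The exponent two is necessary).** *For $n=12$ and $d=2$, there is a family of exact instances with $\eta>0$, $\Delta=\Theta(1)$ and $\kappa\to\infty$ that has the following property. For every $\sigma>0$, some $Z^0\notin\mathcal Z_\star$ of norm $O(1+\sigma)$ satisfies*
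$$
\operatorname{dist}(Z^0,\mathcal Z_\star)\ge\Omega(\sigma\kappa^2+\kappa/\sigma)\,\|TZ^0-Z^0\| .
$$
*Its orbit needs $\Omega(\sigma\kappa^2+\kappa/\sigma)$ iterations to halve its distance to $\mathcal Z_\star$.*

The construction is in Appendix D. On this family, (1.1) gives $K=O((1+\sigma)\kappa^2+\kappa/\sigma)$. Both inequalities of Theorem 1.1(a) therefore have the right order when $\sigma\ge1$ or $\sigma\le1/\kappa$. Taking $\sigma=\eta/(4\Delta^2)$ also shows that the entrance time in (b) must be $\Omega(\kappa^2)$.

## 7 Generic Polynomial Conditioning

Let $f_w=f+\sum_iw_ix_i$. We adapt the isolation argument of [MVV87, BV06] to SOS certificates.

*Proof of Theorem 1.1(d).* For $a\in\{\pm1\}^n$ and $0\le i\le n$, define
$$
\mathcal K_a=\{w:\ f_w-f_w(a)\succcurlyeq_d0\},\qquad
\mathcal K_a^i=\mathcal K_a-\frac t2\sum_{j\le i}a_je_j .
$$
Since $1-a_ix_i\succcurlyeq_d0$, these sets are closed under $w\mapsto w-sa_ie_i$ for $s\ge0$. Hence $\mathcal K_a=\mathcal K_a^0\supseteq\dots\supseteq\mathcal K_a^n$. Membership in $\mathcal K_a^n$ says that $a$ is a certified minimizer with margin at least $t$. The event to be bounded is therefore contained in
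$$
\bigcup_{i=1}^n\ \bigcup_a\ \bigl(\mathcal K_a^{i-1}\setminus\mathcal K_a^i\bigr).
$$

Fix $i$ and condition on all $w_j$ with $j\ne i$, so that $w$ ranges over a line. Almost surely, each half-cube $\{x_i=\pm1\}$ has a unique minimizer, and this minimizer does not depend on $w_i$. So at most two sets $\mathcal K_a$ meet the line.

For each of them, the section of $\mathcal K_a^{i-1}$ is empty, a half-line, or the whole line. The section of $\mathcal K_a^i$ is its translate by $t/2$. The inner union thus has length at most $t$ and probability at most $\phi t$. Sum over $i$. ∎

**Corollary 7.1 (Structured families).** *Let $\mathcal F$ be a linear space of objectives containing $x_1,\dots,x_n$. Outside a lower-dimensional semialgebraic subset of $\mathcal F$, every exact order has $\eta>0$.*

*Proof.* The exceptional set is semialgebraic by Tarski–Seidenberg. It is null by Theorem 1.1(d) with Gaussian $w$ and $t\downarrow0$, together with Fubini's theorem. ∎

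**Corollary 7.2 (Random external fields).** *In the model of Theorem 1.1(d), let $0<\delta<1$ and $\hat\kappa=n\phi\|f_w\|_1/\delta$. With probability at least $1-\delta$, either the relaxation is inexact, or both statements below hold for $Z^0=0$ and all $\varepsilon\in(0,1)$.*

1. *With $\sigma=N/\|f_w\|_1$, the distance to $\mathcal Z_\star$ falls by the factor $\varepsilon$ within $\lceil576N^2\hat\kappa^2\ln(1/\varepsilon)\rceil$ iterations.*
2. *With $\sigma=1/(4\hat\kappa\|f_w\|_1)$, it does so within $(N\hat\kappa/\gamma)^{O(1)}+\frac{2N}{1-\gamma}\ln(1/\varepsilon)$ iterations, for every $\gamma\in(0,\frac12]$.*

*Proof.* Take $t=\delta/(n\phi)$ and suppose $\eta\ge t$, so that $\kappa\le\hat\kappa$. The first statement is Theorem 1.1(a). The second penalty satisfies $\sigma\le\eta/(4\Delta^2)$ and $1/(\sigma\eta)\le4\hat\kappa^2$. Hence $K\le288N^2\hat\kappa^2$ for $R=3N/2$. Apply Theorem 1.1(b), using $\ln(1/\rho)\ge1/(2N)$ and $\|Z^0-\bar Z\|\le2\operatorname{dist}(Z^0,\mathcal Z_\star)$. ∎

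Both penalties can be computed before the SDP is solved.

## 8 Conclusion

Under the hypotheses of [Kan26], splitting methods have explicit iteration bounds on exact Boolean relaxations. For ADMM with a small penalty, the objective affects only an additive polynomial term, and the asymptotic cost per digit is determined by $N$.

**Limitations.** We count iterations in exact arithmetic. Part (b) covers the unit multiplier step, its penalty threshold depends on $\eta$, and our proof gives a large exponent $c$. The lower bounds use chosen starting points. We do not claim that the factor $N^2$ in (a) is optimal.

**Open problems.** Is the entrance time $\kappa^2$, up to logarithms and powers of $N$? For fixed $N$ and $\Delta$, does the halving time match the lower bound $\sigma\kappa^2+\kappa/\sigma$ at intermediate penalties? If so, a tuned penalty would reduce it to $\kappa^{3/2}$.

## Appendix A. Related Work

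**Linear convergence for SDP.** The closest work is [Kan26]. We take from it the formulation, the secants and their complementarity identity, the linear map $J$ of Appendix C, and the idea of using the constant diagonal. Local rates at strictly complementary limits appear in [KJY25, Jia26, DLY26]. Ding and Yang [DY26] obtain global linear convergence for a different method, a log-determinant PDHG, with constants that may depend on the trajectory.

**Error bounds and slow regions.** Assumption 3.1 is in the spirit of Renegar's distance to ill-posedness [Ren95]. The convex combination in Lemma 3.2 is Robinson's device [Rob75]. Fercoq [Fer22] showed that gap-based error bounds can give better rates than metric subregularity. Kang and Yang [KY26] construct states whose residual is small relative to their distance from the fixed points. Theorem 6.3 determines the order of this effect in the Boolean class.

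**Two-stage convergence.** Bounds with an identification stage followed by a fast stage appear in [LY23, DILY26], where the fast rate depends on a local error-bound constant. For two subspaces, the Douglas–Rachford rate is the cosine of the Friedrichs angle [BBNPW14], and Proposition 6.2 embeds a planar case. Liu, Lu and Ge [LLG26] use generating functions to prove finite identification for PDHG on degenerate linear programs. This is the nearest precedent for our weighted sums, which must also handle the curvature of the PSD cone.

**Random costs.** Isolation bounds for discrete problems go back to [MVV87, BV06]; see [Fri26] for stability radii over $0/1$ polytopes. Theorem 1.1(d) bounds the margin certified at a fixed SOS degree, which can be smaller than the combinatorial margin.

## Appendix B. Algorithmic Transfer to PDHG

*Proof of Corollary 5.2.* Put $g=2/\theta$. Then $0\prec\mathsf G\preceq g\,\mathrm{Id}$ and $\|X+L\|\le\|(X,L)\|_{\mathsf G}$.

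Suppose $\operatorname{dist}_{\mathsf G}(w,\mathcal W_\star)\le R$, and let $\bar w=(X_\star,\sigma C-\bar Y)$ be the nearest fixed point. The matrix $Z=X-\sigma C+L$ satisfies
$$
\|Z-(X_\star-\bar Y)\|\le\|w-\bar w\|_{\mathsf G}\le R .
$$
So Theorem 4.2 applies to the pair $X^+=\Pi_+Z$, $Y=X^+-Z$. Let $E,F,\alpha,\beta,D$ refer to this pair. Substituting the update gives
$$
\mathsf G(w-w^+)=(\sigma C-L^+-Y,\ PE),\qquad
\langle\mathsf G(w-w^+),w^+-\bar w\rangle=\langle E,F\rangle .
$$
Put $\beta'=\|\sigma C-L^+-Y\|\ge\beta$ and $D'=\alpha^2+\beta'^2+2\langle E,F\rangle\ge D$. Then
$$
\|w-\bar w\|_{\mathsf G}^2-\|w^+-\bar w\|_{\mathsf G}^2=\|w-w^+\|_{\mathsf G}^2+2\langle E,F\rangle\ge D'/g .
$$
By Theorem 4.2 and $K\ge648$,
$$
\operatorname{dist}_{\mathsf G}(w^+,\mathcal W_\star)^2\le g\bigl(\|E\|+\operatorname{dist}(Y,\mathcal Y_\star)+\beta'\bigr)^2\le g(\sqrt K+1)^2D'\le\tfrac54gKD' .
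$$
The last two displays give the contraction. In particular, $w^+$ is again within distance $R$, and induction finishes the proof. ∎

## Appendix C. Proof of the Entrance-Time Bound

Assume the hypotheses of Theorem 1.1(b). Let $\bar Z=X_\star-\bar Y$ be the limit, so that $\|\bar Y\|_{\rm op}\le\sigma\Delta\le1/(4\kappa)$. Define $E^k,F^k,H^k$ relative to $\bar Z$ as in §5, and put
$$
h_k=\|H^k\|,\qquad W^k=P_VE^kP_V\succeq0 .
$$
The sequence $h_k$ is nonincreasing, $h_0\le2R$, and $\|E^k\|,\|F^k\|\le h_k$. By §5,
$$
H^{k+1}=PF^k+QE^k,\qquad h_{k+j}\le2e^{-j/(2K)}h_k . \tag{C.1}
$$

We use one algebraic fact twice. Suppose $E+F=z(PF+QE)+B$, and put $\mu=z-1$. Projecting gives $\mu PF=PE-PB$ and $QF=\mu QE+QB$. Hence
$$
\bigl|\,\|PE\|^2+\mu^2\|QE\|^2-\mu\langle E,F\rangle\bigr|\le\max\{1,|\mu|\}\,\|E\|\,\|B\| . \tag{C.2}
$$
This also holds over $\mathbb C$, with the Hermitian inner product linear in its second argument.

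### C.1 The linear part

A symmetric matrix $U$ with $P_VUP_V=0$ has the form $s\,qq^\top+qv^\top+vq^\top$ with $v\perp q$. It is determined by $Uq=sq+v$. Let $JH$ be the matrix of this form with
$$
(JH)q=N(NI+\bar Y)^{-1}Hq,
$$
and put $\mathsf M=P(\mathrm{Id}-J)+QJ$.

**Lemma C.1 (Decay of the linear part).** *If $\|\bar Y\|_{\rm op}\le2N$, then $\|J\mathsf M^k\|_{\rm op}\le3y^{-k}(1-\rho y)^{-2}$ for all $k\ge0$ and $0<y<1/\rho$.*

*Proof.* Let $z\in\mathbb C$ with $|z|<1/\rho$, and suppose $H=z\mathsf MH+B$. Put $E=JH=s\,qq^\top+qv^\top+vq^\top$ and $F=H-E$. We claim
$$
\|E\|\le3(1-\rho|z|)^{-2}\|B\| . \tag{C.3}
$$
We may scale so that $\|E\|^2=|s|^2+2\|v\|^2=1$. Diagonal matrices lie in $\mathcal N^\perp$, and $q_A^2=1/N$ for every $A$. Hence
$$
p:=\|PE\|^2\ge\sum_A|s/N+2q_Av_A|^2=\frac{|s|^2+4\|v\|^2}N\ge\frac1N .
$$
The definition of $J$ gives $Fq=\bar Yv/N$. So $m:=\langle E,F\rangle=2v^*\bar Yv/N$ satisfies $0\le m\le4\|v\|^2\le Np$.

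Regard $p$ and $m$ as fixed, and factor the following polynomial in $z=1+\mu$:
$$
p+(1-p)\mu^2-m\mu=(1+m)(1-\lambda_1z)(1-\lambda_2z).
$$
If the $\lambda_i$ are not real, then $|\lambda_i|^2=(1-p)/(1+m)\le\rho^2$. If $\lambda_i$ is real and nonzero, the root $\mu_i=1/\lambda_i-1$ satisfies $m\mu_i\ge p$. Then $\mu_i\ge1/N$, so $0<\lambda_i\le N/(N+1)\le\rho$. In all cases the polynomial has modulus at least $(1-\rho|z|)^2$. Since $|\mu|\le3$, (C.2) proves (C.3).

By (C.3), the rational function $J(\mathrm{Id}-z\mathsf M)^{-1}$ has no poles in $|z|<1/\rho$. Its Taylor coefficients are $J\mathsf M^k$. Cauchy's estimate on $|z|=y$ finishes the proof. ∎

### C.2 A weighted estimate between eigenvalues

Put $\ell_-=1/(4K)$ and $\ell_+=(1-\gamma)\ln(1/\rho)$. Then $\ell_-\le\ell_+$ and $e^{\ell_+}<5/4$. Call $(\lambda_-,\lambda_+)$ a *gap* if $0\le\lambda_-<\lambda_+\le\min\{1,r\}$ and this open interval contains no eigenvalue of $\bar Y$. Given $\nu\in(0,1)$, call an integer interval $[a,b]$ *regular* if, for one gap,
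$$
\lambda_-/\nu\le h_k\le\nu\lambda_+\qquad(a\le k\le b).
$$

**Lemma C.2 (Weighted estimate).** *There are $\nu\in(0,1)$ and $M\ge1$, with $M,1/\nu\le(K/\gamma)^{O(1)}$, such that for every regular $[a,b]$ and every $z\in[e^{\ell_-},e^{\ell_+}]$,*
$$
\Sigma:=\sum_{k=a}^{b-1}z^kh_k\ \le\ M\omega,\qquad\text{where }\omega:=z^ah_a+z^bh_b .
$$

*Proof.* Leave $\nu$ free for now. The symbol $\lesssim$ hides factors $(K/\gamma)^{O(1)}$ that do not depend on $\nu$. Note that $N,\kappa\le K$, and that $\mu=z-1$ lies in $[1/(4K),1/4]$. Sums run over $a\le k<b$, and hats denote weighted sums, as in $\hat E=\sum z^kE^k$. Then $\|\hat W\|\le\|\hat E\|\le\Sigma$ and $\|\hat F\|\le\Sigma$.

Expanding $(X_\star+E^k)(\bar Y-F^k)=0$ gives $E^k\bar Y-X_\star F^k=E^kF^k$. Multiplying on the left by $q^\top$ and by $P_V$, we obtain
$$
\|\bar YE^kq-NF^kq\|\le h_k^2\le\nu h_k,\qquad \|W^k\bar Y\|\le h_k^2 . \tag{C.4}
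$$

*Step 1: an upper bound on $\langle\hat E,\hat F\rangle$.* Write $\hat E-\hat W=s\,qq^\top+qv^\top+vq^\top$ with $v\perp q$. By (C.4),
$$
\langle\hat E-\hat W,\hat F\rangle=(sq+2v)^\top\hat Fq\le\frac{2v^\top\bar Yv}N+\nu\Sigma^2\le\frac{\|\hat E\|^2}{4N\kappa}+\nu\Sigma^2 .
$$
Let $\Pi$ be the spectral projector of $\bar Y$ for the eigenvalues at least $\lambda_+$, and let $\Pi'=P_V-\Pi$. By (C.4), $\|W^k\Pi\|\le h_k^2/\lambda_+\le\nu h_k$. Hence $\|\hat W-\Pi'\hat W\Pi'\|\le2\nu\Sigma$. Also,
$$
\Pi'F^k\Pi'\preceq\Pi'\bar Y\Pi'\preceq\lambda_-I\preceq\nu h_kI .
$$
Since $\hat W\succeq0$, it follows that $\langle\hat W,\hat F\rangle\le\nu\Sigma\operatorname{tr}\hat W+2\nu\Sigma^2$. Altogether,
$$
\langle\hat E,\hat F\rangle\le\frac{\|\hat E\|^2}{4N\kappa}+(\sqrt N+3)\nu\Sigma^2 . \tag{C.5}
$$

*Step 2: the PSD block is small.* We have $\langle E^k,\bar Y\rangle\le\langle E^k,F^k\rangle\le h_k^2\le\nu rh_k$. Applying (3.1) to $\hat E$ therefore gives $\|\hat E\|\le6N\kappa\|P\hat E\|+\nu\Sigma$. By the arithmetic–geometric mean inequality and $\mu\le1/4$,
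$$
\mu^{-1}\|P\hat E\|^2+\mu\|Q\hat E\|^2=(\mu^{-1}-\mu)\|P\hat E\|^2+\mu\|\hat E\|^2
\ge\tfrac95\|P\hat E\|\,\|\hat E\|\ge\frac{3\|\hat E\|^2}{10N\kappa}-\nu\Sigma^2 .
$$
Summing (C.1) gives $\hat E+\hat F=z(P\hat F+Q\hat E)+z^aH^a-z^bH^b$. By (C.2), the left side of the last display is thus at most $\langle\hat E,\hat F\rangle+\omega\|\hat E\|/\mu$. Together with (C.5), this gives
$$
\frac{\|\hat E\|^2}{20N\kappa}\le\frac{\omega\|\hat E\|}\mu+(\sqrt N+4)\nu\Sigma^2 .
$$
So $\|\hat E\|\lesssim\omega+\sqrt\nu\,\Sigma$. Each $W^k$ is PSD, and therefore
$$
\sum z^k\|W^k\|\le\operatorname{tr}\hat W\le\sqrt N\|\hat E\|\lesssim\omega+\sqrt\nu\,\Sigma . \tag{C.6}
$$

*Step 3: the primal error.* Put $U^k=E^k-W^k-JH^k$. Then $P_VU^kP_V=0$ and
$$
U^kq=(NI+\bar Y)^{-1}(\bar YE^kq-NF^kq).
$$
So $\|U^k\|\le\sqrt2\|U^kq\|\le\nu h_k$ by (C.4). The iteration (C.1) now reads
$$
H^{k+1}=\mathsf MH^k+(Q-P)(W^k+U^k).
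$$
Lemma C.1 with $y=\rho^{-(1-\gamma/2)}$ gives
$$
\sum_{j\ge0}z^j\|J\mathsf M^j\|_{\rm op}\le3(1-\rho^{\gamma/2})^{-3}=O(N^3/\gamma^3).
$$
Solve the recursion from time $a$ and apply $J$. This yields
$$
\sum z^k\|JH^k\|\lesssim z^ah_a+\sum z^k\|W^k+U^k\| .
$$
With (C.6), we get $\sum z^k\|E^k\|\lesssim\omega+\sqrt\nu\,\Sigma$.

*Step 4: the whole error.* By (C.1), $QH^{k+1}=QE^k$ and $PH^k=PH^b+\sum_{j=k}^{b-1}PE^j$. Summing geometric series gives
$$
\Sigma\le z^ah_a+\frac{z^bh_b}\mu+\Bigl(z+\frac z\mu\Bigr)\sum z^k\|E^k\|\le M_0(\omega+\sqrt\nu\,\Sigma),
$$
where $1\le M_0\le(K/\gamma)^{O(1)}$ does not depend on $\nu$. Take $M=2M_0$ and $\nu=M^{-2}$. ∎

### C.3 The length of a regular interval

Put $L=\lceil\max\{12M^2,4K\}\rceil$.

**Lemma C.3.** *If $[a,b]$ is regular and $h_b>0$, then $b-a+1\le\ell_+^{-1}\ln(h_a/h_b)+5L^2$.*

*Proof.* Define slowly decreasing slopes and their partial sums by
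$$
\ell_k=\min\bigl\{\ell_+,\ \ell_-+L^{-2}\max\{0,b-2L-k\}\bigr\},\qquad \chi_k=\sum_{j=a}^{k-1}\ell_j .
$$
Let $m$ maximize $\ln h_k+\chi_k$ over $[a,b]$. We claim that $m<a+L$. Suppose not.

If $m>b-L$, the slopes on $[m-L,m)$ all equal $\ell_-$. By (C.1), the maximized function changes from $m-L$ to $m$ by at most $\ln2-L/(4K)<0$. This contradicts maximality.

So $[m-L,m+L]\subseteq[a,b]$. On this window, $|\chi_k-\chi_m-(k-m)\ell_m|\le1$. With $z=e^{\ell_m}$, maximality gives
$$
v_k:=z^{k-m}h_k/h_m\le e\qquad(|k-m|\le L).
$$
Lemma C.2 yields $\sum_{k=m-L}^{m+L-1}v_k\le2eM$. Hence the window contains indices $a'<m<b'$ with $v_{a'},v_{b'}\le2eM/(L-1)$. Applying Lemma C.2 on $[a',b']$ gives
$$
1=v_m\le\frac{4eM^2}{L-1}<1 .
$$
This contradiction proves the claim.

Finally, $\ell_k=\ell_+$ for $k\le b-2L-L^2$. Therefore
$$
\ln(h_a/h_b)\ge\ln(h_m/h_b)\ge\chi_b-\chi_m\ge\ell_+(b-a-3L-L^2).\qquad∎
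$$

### C.4 Counting scales

*Proof of Theorem 1.1(b).* Fix $k$ with $h_k>0$, and put $r_0=\min\{1,r\}$. The eigenvalues of $\bar Y$ cut $(0,r_0)$ into at most $N$ gaps. Since $h_j$ is monotone, each gap determines one maximal regular interval in $[0,k]$, possibly empty. These intervals are disjoint. By Lemma C.3, they contain at most
$$
\ell_+^{-1}\ln(h_0/h_k)+5NL^2
$$
indices in total.

Every other index $j$ satisfies $h_j>\nu r_0$, or $\nu\lambda<h_j<\lambda/\nu$ for a positive eigenvalue $\lambda$ of $\bar Y$. By (1.1), $h_0/r_0\le2R/r_0\le2K$. So (C.1) bounds the number of indices of the first kind by $1+2K\ln(4K/\nu)$. It bounds the number of the second kind by $N(1+2K\ln(2/\nu^2))$. Adding up,
$$
k\le\ell_+^{-1}\ln(h_0/h_k)+(K/\gamma)^{O(1)},
$$
which is the assertion. ∎

*Proof of Remark 6.1.* Use a gap $(0,\lambda_+)$. All sufficiently late intervals are regular. Since $\bar Y$ is positive definite on $V$, (C.4) gives $\|W^k\|\le\nu h_k$ on them. So (C.6) holds without Steps 1 and 2. The remaining steps need only $\|\bar Y\|_{\rm op}\le2N$. Let $b\to\infty$ in Lemma C.3, and then let $\gamma\downarrow0$. ∎

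## Appendix D. The Slow Family

Split twelve variables $z_i\in\{0,1\}$ into three blocks of four, with sums $t=(t_0,t_1,t_2)$. Put
$$
v=t_0(t_0-2),\qquad y_i=t_i-t_0\ \ (i=1,2),\qquad \psi(s)=s(s-1)(s-3)(s-4).
$$
For $0<\zeta\le1/6$, let
$$
f=v^2+(y_1^2+y_2^2-\zeta t_0^2)^2+4\zeta^2\psi(t_0)+\tfrac14\zeta^2(t_0+t_1+t_2). \tag{D.1}
$$
On the cube, $\psi(t_0)=2\sum(z_i-z_j)^2(z_k-z_l)^2$, summed over the three pairings of the first block. So order two is exact, with $f_\star=0$ attained at $z=0$ and $\eta\ge\zeta^2/4$. A point $x'$ with $t=(2,2,2)$ has $f(x')\le34\zeta^2$. Hence $\eta=\Theta(\zeta^2)$, $\Delta=\Theta(1)$ and $\kappa=\Theta(\zeta^{-2})$.

We show that some dual feasible matrix has gap $O(\zeta^4)$ but lies at distance at least one from $\mathcal S_\star$.

### D.1 Symmetrization

Let $\overline p(t)$ be the average of $p$ over the points with block sums $t$. If $\deg p\le4$, this function on $\{0,\dots,4\}^3$ extends uniquely to a real polynomial of degree at most $\deg p$. Put $u(s)=s(4-s)$. The next lemma is a three-block, degree-two form of Blekherman's decomposition [LPWY16].

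**Lemma D.1.** *If $\deg p\le2$, then as polynomials in $t$,*
$$
\overline{p^2}=\overline p^{\,2}+\sum_iu(t_i)B_i(t)+\sum_{i<j}c_{ij}u(t_i)u(t_j)+\sum_ic_i\psi(t_i),
$$
*where the $B_i$ are sums of squares and the $c_{ij},c_i$ are nonnegative constants.*

*Proof.* Consider one block, with sum $s$. Let $l_1,l_2,l_3$ be the forms $z_1+z_2-z_3-z_4$, $z_1-z_2+z_3-z_4$ and $z_1-z_2-z_3+z_4$. Let $\mathcal H$ be the two-dimensional span of the products $(z_i-z_j)(z_k-z_l)$ with distinct indices.

The Klein four-group acts on the $l_j$ by three distinct nontrivial characters, and it acts trivially on $\mathcal H$. Elements of $\mathcal H$ have mean zero on each level set of $s$. So $1,l_1,l_2,l_3,\mathcal H$ are mutually orthogonal on each level set. Direct evaluation gives $\overline{l_j^2}=u(s)/3$. Elements of $\mathcal H$ vanish unless $s=2$, so their mean squares are nonnegative multiples of $\psi(s)$.

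The functions $1,s,l_j$ span the polynomials of degree at most one on the block. Adding $s^2$, the $sl_j$ and $\mathcal H$ gives all eleven dimensions of degree at most two. Thus $p-\overline p$ is a sum of terms of three kinds:

- a form $l_j$ times an affine function of $t$;
- a multiple of a product of two forms from different blocks;
- an element of $\mathcal H$ in one block.

The blocks are independent given $t$, so these terms are orthogonal to each other and to $\overline p$. This proves the identity on the grid. Both sides have degree at most four, so it holds identically. ∎

### D.2 Exact and nearly optimal certificates

Let $\Phi(p)$ be the coefficient of $t_1t_2$ in $\overline p$, and let $\varphi=(\Phi(x^A))_{|A|\le2}$. This vector has sixteen entries equal to $1/4$ and all others zero, so $\|\varphi\|=1$. The Gram matrix $S$ of a decomposition $\sum_jp_j^2$ satisfies $\varphi^\top S\varphi=\sum_j\Phi(p_j)^2$.

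**Lemma D.2.** *Every $S\in\mathcal S_\star$ has $\varphi^\top S\varphi\le1$.*

*Proof.* Write $f=\sum_jp_j^2$ accordingly, and sum Lemma D.1 over $j$. Each $\overline p_j$ vanishes at $0$. Differentiating the summed identity in $t_0$ at $t=0$ gives
$$
-48\zeta^2+\zeta^2/4=4B_0(0)-12c_0,\qquad\text{so}\qquad 4c_0\ge16\zeta^2-\zeta^2/12 .
$$
Now evaluate at the four real points $(2,\,2\pm\sqrt{2\zeta},\,2\pm\sqrt{2\zeta})$. There the first two terms of (D.1) vanish, and $f\le18\zeta^2$. Both $u$ and $\psi$ are nonnegative on $[1,3]$, and $\psi(2)=4$. Hence $\sum_j\overline p_j^{\,2}\le f-4c_0\le4\zeta^2$ at each point.

The alternating sum of $\overline p_j$ over the four points equals $8\zeta\Phi(p_j)$. By Cauchy–Schwarz, $64\zeta^2\sum_j\Phi(p_j)^2\le4\cdot4\cdot4\zeta^2$. ∎

**Lemma D.3.** *The function $f+288\zeta^4$ has a PSD Gram matrix $S'$ with $\varphi^\top S'\varphi\ge2$.*

*Proof.* Expanding (D.1) gives
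$$
f=\bigl[v^2+\zeta^2(4\psi(t_0)-t_0^4)\bigr]+\tfrac12(y_1^2+y_2^2-2\zeta t_0^2)^2+\tfrac12(y_1^2-y_2^2)^2+2(y_1y_2)^2+\tfrac14\zeta^2\operatorname{Ham}.
$$
One checks that $4\psi(t_0)-t_0^4=v\,(3v-20(t_0-1)+4)$. For real $t_0$, we have $|t_0-1|=\sqrt{1+v}\le1+|v|/2$. The bracket is therefore at least
$$
v^2-\zeta^2|v|(13|v|+24)\ge\tfrac12v^2-24\zeta^2|v|\ge-288\zeta^4 .
$$
A nonnegative univariate quartic is a sum of squares of quadratics. This gives an SOS decomposition of $f+288\zeta^4$ containing the term $2(y_1y_2)^2$, and $\Phi(y_1y_2)=1$. ∎

### D.3 Slow starting points

*Proof of Theorem 6.3.* By Lemmas D.2 and D.3, $\operatorname{dist}(S',\mathcal S_\star)\ge1$, while $g:=\langle X_\star,S'\rangle=288\zeta^4$. As in Ekeland's principle [Eke74], let $S^\circ$ minimize
$$
\langle X_\star,S\rangle+2g\|S-S'\|\quad\text{over}\quad\{S\succeq0:\ QS=QC\}.
$$
Comparison with $S'$ gives $\|S^\circ-S'\|\le1/2$. The matrix $S'+I$ is strictly feasible. So the optimality conditions provide $X\succeq0$ with $XS^\circ=0$ and $\|P(X-X_\star)\|\le2g$.

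The point $Z^0=X-\sigma S^\circ$ has residual at most $2g=O(\kappa^{-2})$, and its distance to $\mathcal Z_\star$ is at least $\sigma/2$. Its norm is $O(1+\sigma)$, because $\operatorname{tr}X\le N+2g\sqrt N$ and $\operatorname{tr}S'=\Delta+g$.

For a second start, put $X'=b_2(x')b_2(x')^\top$ and $g'=34\zeta^2$. Let $X^\circ$ minimize $\langle C,X\rangle+2g'\|X-X'\|$ over the feasible moment matrices. Then $\|X^\circ-X'\|\le1/2$, while $\|X'-X_\star\|\ge1$. The optimality conditions provide $S\succeq0$ with $SX^\circ=0$ and $\|Q(S-C)\|\le2g'$. Also $\operatorname{tr}S=\langle QS,I-X^\circ\rangle=O(1)$.

So $Z^0=X^\circ-\sigma S$ has norm $O(1+\sigma)$, residual at most $2\sigma g'=O(\sigma/\kappa)$, and distance at least $1/2$ from $\mathcal Z_\star$.

One of these two starts has the claimed ratio of distance to residual. Since $T$ is nonexpansive, its step lengths never increase. Halving the distance therefore takes a number of iterations at least half this ratio. ∎
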